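\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\Large \textbf{Optimal robust testing of mutual non-correlation in multiple-set linear canonical analysis}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We determine, up to logarithmic factors, how large the canonical coefficients of $K$ Gaussian sets of variables must be in order to be detected when an adversary alters a fraction $\varepsilon_0$ of the observations and a further fraction $\varepsilon$ of the records of each set. The result is non-asymptotic and allows arbitrary dimensions for the sets. For sets of equal dimension, the second kind of contamination costs as much as altering a fraction $\sqrt K\varepsilon$ of the observations, although it may reach all of them. The test that attains the rate keeps its level, under contamination, for every non-correlated elliptical distribution and every distribution with independent sets.

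\section{Introduction}

Let $X=(X_1,\dots,X_K)$, $K\ge2$, be a random vector in $\mathcal X=\mathbb R^{p_1}\times\dots\times\mathbb R^{p_K}$ with covariance operator $V$, and put $q=p_1+\dots+p_K$. Let $\Pi_k$ be the orthogonal projection onto the $k$-th factor, and let
\[
f(A)=\sum_{k=1}^K\Pi_kA\Pi_k,\qquad g(A)=A-f(A)
\]
be the block diagonal and off-diagonal parts of an operator $A$. Multiple-set linear canonical analysis (MSLCA) is the spectral analysis of $T=f(V)^{-1/2}g(V)f(V)^{-1/2}$. Its eigenvalues $\rho_1\ge\dots\ge\rho_q$ are the canonical coefficients, and the sets are mutually non-correlated when $\sum_j\rho_j^2=0$. Nkiet \cite{nkiet} tests this hypothesis with the empirical version of that sum. Djemby Bivigou and Nkiet \cite{mcd,source} replace the empirical covariance by an MCD estimator or an S-estimator. They obtain bounded influence functions and, for clean elliptical data of fixed dimension, a chi-square limit with $d=\sum_{k<l}p_kp_l$ degrees of freedom.

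These results do not say which dependence can still be detected when the data really are contaminated. With several sets the question has a particular feature. The sets often come from different sources, each with its own outliers, so that no observation need be entirely clean. Affine equivariant estimators, including S-estimators, break down in this situation \cite{alqallaf,rr}.

We answer the question for an adversary who sees a sample of size $n\ge q$ and then alters $\varepsilon_0n$ whole observations and $\varepsilon n$ records of each set. Put $d_k=p_k(q-p_k)$ and
\begin{equation}\label{rate}
\Delta=\frac{\sqrt d}{n}+\varepsilon_0\sqrt{\frac dn}+\varepsilon\sum_{k=1}^K\sqrt{\frac{d_k}{n}}+\varepsilon_0^2+K\varepsilon^2 .
\end{equation}
We prove that, as long as $\varepsilon_0^2+K\varepsilon^2$ is logarithmically small, \emph{the detection threshold for $\sum_j\rho_j^2$ is $\Delta$, up to logarithmic factors}. The level of our test needs no moment condition and no knowledge of the distribution. Its power is established for Gaussian alternatives with bounded spectrum. The test searches over subsets of the data, and we make no claim of computational efficiency.

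For clean data, the term $\sqrt d/n$ is known in the cases treated by Cai and Ma \cite{caima} and Ramdas et al.\ \cite{ramdas}. Diakonikolas and Kane \cite{dk} showed that a constant fraction of outliers raises the sample size needed to test a covariance matrix from order $q$ to order $q^2$. For testing a Gaussian \emph{mean} against contamination of whole observations, the analogue of (\ref{rate}) with $\varepsilon=0$ is due to Narayanan \cite{narayanan} and Canonne et al.\ \cite{chlln}. Schrab and Kim \cite{sk} obtained optimal robust tests of independence when the separation is measured by a bounded kernel, in which case the dimensions do not enter the rate. To our knowledge (\ref{rate}) is new already for $\varepsilon=0<\varepsilon_0$, and no detection threshold was known when the sets are contaminated separately. The case $p_1=\dots=p_K=1$ is that of testing a correlation matrix under cellwise contamination.

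Section 2 describes the model and the main statistic. Section 3 bounds the influence of the contaminated records. The test and its optimality are given in Section 4, and the proofs occupy Sections 5 to 8.

\section{Contaminated samples and a clipped statistic}

We write $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ for the nuclear, Hilbert--Schmidt and operator norms, $\ip AB=\mathrm{tr}(AB^*)$, and $\I$ for the identity. Thus $\sum_j\rho_j^2=\|T\|_2^2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $u\lesssim v$ means $u\le Cv$. We shall use that $\sum_kd_k=2d$ and $d\ge d_k\ge q/2$.

A sample is an array $\bx$ with \emph{rows} $x_i\in\mathcal X$ and \emph{cells} $x_{ik}\in\mathbb R^{p_k}$. Fix integers $m_0=\varepsilon_0n$ and $m=\varepsilon n$ in $[0,n]$. We write $\bx\sim_r\bx'$ if the cells in which the two arrays differ can be covered by at most $rm_0$ rows together with at most $rm$ cells of each set. Clearly $\bx\sim_r\bx'\sim_{r'}\bx''$ implies $\bx\sim_{r+r'}\bx''$.

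The clean sample $\bx$ consists of $n$ independent copies of $X$. We observe a \emph{contaminated sample}, that is, an array $\by\sim_1\bx$ which may depend on $\bx$ and on the distribution of $X$ in any way. Fix a level $\alpha\in\,]0,1/2[$ and put
\[
\kappa=\frac1n+\varepsilon_0^2+K\varepsilon^2\le\Delta,\qquad L=\log\Big(e+\frac q{\alpha\kappa}\Big).
\]
For the upper bounds we assume:

\bigskip
\noindent$(\mathscr A_1)$: $n\ge q$ and $L^3\kappa\le c_0$, where $c_0$ is a sufficiently small absolute constant.
\bigskip

\noindent A \emph{sign operator} is an operator $\sum_k\pm\Pi_k$. For a given $\Lambda\ge4$, the hypotheses are the following.

\bigskip
\noindent$\mathscr H_0$: if $X'$ is an independent copy of $X$, the distribution of $X-X'$ is invariant under all sign operators.

\bigskip
\noindent$\mathscr H_1(\delta)$: $X$ is Gaussian, $f(V)\ge\I$, $V\le\Lambda\I$ and $\sum_j\rho_j^2\ge\delta^2$.
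\bigskip

\noindent The hypothesis $\mathscr H_0$ contains the null hypothesis of \cite{source}, namely the elliptical distributions with block diagonal scatter, for any centre and any generator. It also contains all distributions with mutually independent sets. Under the usual normalization $f(V)=\I$, the condition $V\le\Lambda\I$ reads $\rho_1\le\Lambda-1$, and it is automatic if $\Lambda\ge K$.

Let $\nu=\lfloor n/4\rfloor$. We first replace the sample by the $2\nu$ differences $(y_{2i-1}-y_{2i})/\sqrt{2\Lambda}$. This preserves the relation $\by\sim_1\bx$. Under $\mathscr H_0$ the new clean rows are sign invariant, and under $\mathscr H_1(\delta)$ they are centred Gaussian with covariance at most $\I$. Except in Theorem 4.2 and its proof, arrays have these $2\nu$ rows, divided into two halves $I_1,I_2$ of size $\nu$.

An \emph{item} is the position of a row or of a cell. A \emph{mask} $\omega$ is a set of items containing at most $4m_0$ rows and at most $4m$ cells of each set. Let $x_i^\omega$ be the $i$-th row after everything covered by $\omega$ has been set to zero, and put
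\[
M_h(\omega)=g\Big(\sum_{i\in I_h}x_i^\omega\otimes x_i^\omega\Big),\qquad h=1,2 .
\]
The natural estimate of $\nu^2\|g(V)\|_2^2$ is $\ip{M_1}{M_2}$, but it is too sensitive to the mask. For scalar sets, deleting the negative entries of $m$ rows adds to $M_h$ an operator with an eigenvalue of order $Km$. This would lead to $K^2\varepsilon^2$ in place of $K\varepsilon^2$. We therefore clip the spectrum. Let
\[
\theta=aL\sqrt{nq},
\]
where $a$ is a sufficiently large absolute constant, chosen before $c_0$. For a symmetric operator $A$, let $\varphi(A)$ be obtained by truncating its eigenvalues to $[-\theta,\theta]$. Our main statistic is
\[
F(\bx,\omega)=\ip{\varphi(M_1(\omega))}{\varphi(M_2(\omega))}.
\]
It detects dependence that is spread over many small canonical coefficients. The large coefficients, which are lost by clipping, will be detected separately.

\section{Influence of the contaminated cells}

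At $V=\I$, the influence function of the classical estimate of $\ip TU$ is the quadratic form $\ip x{g(U)x}$. An S-estimator multiplies it by a weight that depends on the whole row \cite{source}, so that one outlying cell cancels the row. The next theorem gives a bounded version of this form in which a cell has, on average, an influence of order $L/\sqrt K$ only.

\bigskip
\noindent\textbf{Theorem 3.1.} \textsl{Suppose that $(\mathscr A_1)$ holds. Let $U$ be symmetric, of rank at most $R$, with $\|U\|_2\le1$. There are a function $\psi_U:\mathcal X\to\mathbb R$ and weights $w_k\ge0$ with $\sum_kw_k\le2\sqrt K$ such that:}

\medskip
\noindent$(i)$ \textsl{for all $x,x'$, \ $|\psi_U(x)|\le CL$ \ and \ $|\psi_U(x)-\psi_U(x')|\le CL\sum_kw_k\mathbf 1_{\{\Pi_kx\ne\Pi_kx'\}}$;}

\medskip
\noindent$(ii)$ \textsl{if $x$ has distribution $N(0,V)$ with $V\le\I$, and the $R$ largest squared eigenvalues of $g(V)$ have sum at most $2$, then $|\E\psi_U(x)-\ip{g(V)}U|\le CL\kappa$.}

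\bigskip
\noindent The second theorem bounds the effect of all masks on the clipped statistic.

\bigskip
\noindent\textbf{Theorem 3.2.} \textsl{Suppose that $(\mathscr A_1)$ holds. Let the rows $x_i$ be independent with distributions $N(0,\sigma_iV\sigma_i)$, where $V\le\I$ and the $\sigma_i$ are fixed sign operators. Put $\gamma=\|g(V)\|_2$ and $\overline M_h=\E M_h(\emptyset)$. Let $s^2$ be the sum of the squares of the eigenvalues of $g(V)$ that exceed $\theta/n$ in absolute value. Then, with probability at least $1-e^{-3L}$,}
\[
\max_\omega\big|F(\bx,\omega)-\ip{\varphi(\overline M_1)}{\varphi(\overline M_2)}\big|\le Cn^2\Big(Ls^2+L^3\Delta+\sqrt{L^3\kappa}\,(\gamma+\gamma^2)\Big).
\]

\section{The optimal test for mutual non-correlation}

For $1\le R\le q$, let $\mathcal N_R$ be a $\frac12$-net for $\|\cdot\|_2$ of the symmetric operators $U$ of rank at most $R$ with $\|U\|_2=1$. It can be chosen with at most $e^{CRq}$ elements (Lemma 1 below). Define
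\[
S_0(\bx)=\max_\omega F(\bx,\omega),\qquad S_R(\bx)=\max_{U\in\mathcal N_R}\frac1{2\nu}\sum_{i=1}^{2\nu}\psi_U(x_i),
\]
and, for $0\le R\le q$,
\[
S_R^{(r)}(\bx)=\inf\{S_R(\bx'):\bx'\sim_r\bx\}.
\]
Let $\sigma\by$ be the array obtained by applying independent uniform sign operators to the rows of $\by$, and let $\Pp_\sigma$ refer to these signs only. \emph{The test rejects $\mathscr H_0$ if, for some $R\in\{0,\dots,q\}$,}
\begin{equation}\label{test}
\Pp_\sigma\Big(S_R^{(1)}(\sigma\by)\ge S_R^{(3)}(\by)\Big)\le\frac\alpha{q+1}.
\end{equation}
The idea of protecting a randomization test by a margin of twice the contamination is that of Schrab and Kim \cite{sk}. They put the margin on the value of a statistic of bounded sensitivity, whereas (\ref{test}) puts it on the data. All the functions involved are semi-algebraic, hence measurable.

\bigskip
\noindent\textbf{Theorem 4.1.} \textsl{Suppose that $(\mathscr A_1)$ holds. Whatever the contamination:}

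\medskip
\noindent$(i)$ \textsl{under $\mathscr H_0$, the test (\ref{test}) rejects with probability at most $\alpha$;}

\medskip
\noindent$(ii)$ \textsl{under $\mathscr H_1(\delta)$ with $\delta^2\ge C\Lambda^2L^4\Delta$, it rejects with probability at least $1-\alpha$.}

\bigskip
\noindent No test does essentially better, even if its level is required only for clean standard Gaussian data.

\bigskip
\noindent\textbf{Theorem 4.2.} \textsl{Suppose that $n\ge q$ and $K\varepsilon^2\le1$, and let $\delta^2\le c\,\Delta/\log(eK)$. Consider any test that rejects with probability at most $\alpha$ on a clean sample of size $n$ from $N(0,\I)$. Then there are a distribution in $\mathscr H_1(\delta)$ and a contamination for which it rejects with probability at most $\alpha+1/10$.}

\bigskip
\noindent The two theorems have the following consequences, all up to logarithmic factors and for fixed $\Lambda$. First, a separation $\delta^2$ below $\varepsilon_0^2+K\varepsilon^2$ cannot be detected at any sample size. Above this value, and in the range $n\ge q$, the necessary and sufficient sample size is
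\[
\frac{\sqrt d}{\delta^2}+\frac{\big(\varepsilon_0\sqrt d+\varepsilon\sum_k\sqrt{d_k}\big)^2}{\delta^4}.
\]
Second, for sets of equal dimension one has $\sum_k\sqrt{d_k}=\sqrt{2Kd}$, so the order of the threshold depends on the contamination only through $\varepsilon_0+\sqrt K\varepsilon$. The threshold for clean data then survives $\sqrt n$ arbitrary observations and $\sqrt{n/K}$ arbitrary records in each set, and no more. Finally, the range $1/K\le\varepsilon\ll1/\sqrt K$ is covered, although there every observation may be contaminated.

\section{Proof of Theorem 3.1}

\subsection{A preliminary lemma}

\noindent\textbf{Lemma 1.} \textit{$(i)$ Let $x_i$ be independent centred Gaussian vectors with covariances at most $\I$, and let $B_i$ be symmetric operators. For $u\ge1$, with probability at least $1-2e^{-u}$,}
\begin{equation}\label{hw}
\Big|\sum_i\big(\ip{x_i}{B_ix_i}-\E\ip{x_i}{B_ix_i}\big)\Big|\lesssim\Big(u\sum_i\|B_i\|_2^2\Big)^{1/2}+u\max_i\|B_i\|_\infty .
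\end{equation}
\textit{$(ii)$ For each of the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$, any set of symmetric operators on $\mathcal X$ of rank at most $R$ and norm at most $1$ contains a $\frac14$-net with at most $e^{CRq}$ elements.}

\medskip
\noindent\textit{Proof.} Part $(i)$ is the Hanson--Wright inequality \cite{rv}. For $(ii)$, write the operator as $ODO^*$, where $O$ is a $q\times R$ matrix with orthonormal columns and $D$ is diagonal. Cover the possible $O$ in operator norm and the possible $D$ in the given norm, at a small constant precision, by the volume argument \cite[Section 4.2]{hdp}. \hfill$\square$

\subsection{Proof of the theorem}

Put $B=g(U)$ and $b_k=\|\Pi_kB\|_2$, so that $\sum_kb_k^2\le1$. For a nonempty $A\subset\{1,\dots,K\}$ put
\[
\Pi_A=\sum_{k\in A}\Pi_k,\qquad B_A=\Pi_AB\Pi_A,\qquad b_A^2=\sum_{k\in A}b_k^2 .
\]
Let $P_A$ be the spectral projection of $B_A$ for the eigenvalues exceeding $b_A/\sqrt{|A|}$ in absolute value. Since $\|B_A\|_2\le b_A$, its rank is at most $|A|$. For a large constant $C_1$, let $\mathcal G$ be the set of $x\in\mathcal X$ such that, for all $k$ and $A$,
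\begin{gather}
|\ip x{Bx}|\le C_1L,\qquad|\ip{\Pi_kx}{Bx}|\le C_1Lb_k,\qquad\|\Pi_kBx\|^2\le C_1Lb_k^2,\label{g1}\\
\|P_Ax\|^2\le C_1L|A|,\qquad|\ip x{B_A(\I-P_A)x}|\le C_1L\sqrt{|A|}\,b_A .\label{g2}
\end{gather}

\noindent$(i)$. Let $x,x'\in\mathcal G$ differ exactly in the sets $k\in A$, and let $z=(\I-\Pi_A)x=(\I-\Pi_A)x'$. We have
\[
\ip x{Bx}=\ip z{Bz}+2\ip{\Pi_Ax}{Bx}-\ip x{B_A(\I-P_A)x}-\ip x{B_AP_Ax},
\]
and likewise for $x'$. The first term is common to $x$ and $x'$. The second and third are $O(L\sqrt{|A|}\,b_A)$ by (\ref{g1}) and (\ref{g2}). The last term may be large, but it is nearly the same for $x$ and $x'$. Indeed $B_A(x-x')=\Pi_ABx-\Pi_ABx'$, so that
\[
|\ip x{B_AP_Ax}-\ip{x'}{B_AP_Ax'}|=|\ip{P_A(x+x')}{\Pi_ABx-\Pi_ABx'}|\lesssim L\sqrt{|A|}\,b_A .
\]
Put $w_k=K^{-1/2}+K^{1/2}b_k^2$. Then $\sum_kw_k\le2\sqrt K$ and $\sqrt{|A|}\,b_A\le\sum_{k\in A}w_k$. Hence $x\mapsto\ip x{Bx}$ is $C_2L$-Lipschitz on $\mathcal G$, for some constant $C_2$, with respect to the distance $w(x,x')=\sum_kw_k\mathbf 1_{\{\Pi_kx\ne\Pi_kx'\}}$. Define $\psi_U(x)$ as the McShane extension \cite{mcshane}
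\[
\inf_{x'\in\mathcal G}\big(\ip{x'}{Bx'}+C_2L\,w(x,x')\big),
\]
truncated to $[-C_1L,C_1L]$. It satisfies $(i)$ and equals $\ip x{Bx}$ on $\mathcal G$.

\medskip
\noindent$(ii)$. By von Neumann's trace inequality, $|\ip{g(V)}H|\le\sqrt2\|H\|_2$ for every $H$ of rank at most $R$. This applies to $U$. It also applies to $\Pi_kB\Pi_A=\Pi_kU\Pi_{A\setminus\{k\}}$, which has zero diagonal blocks and norm at most $b_k$. Therefore
\[
|\E\ip x{Bx}|\le\sqrt2,\qquad|\E\ip{\Pi_kx}{Bx}|\le\sqrt2\,b_k,\qquad|\E\ip x{B_Ax}|\le\sqrt{2|A|}\,b_A .
\]
Moreover $\E\|\Pi_kBx\|^2\le b_k^2$, $\E\|P_Ax\|^2\le|A|$, and $|\E\ip x{B_AP_Ax}|\le\|B_AP_A\|_1\le\sqrt{|A|}\,b_A$.

Apply (\ref{hw}) to the single vector $x$, with $u=CL$ for the forms in (\ref{g1}) and $u=CL|A|$ for those in (\ref{g2}). For the last form use $\|B_A(\I-P_A)\|_\infty\le b_A/\sqrt{|A|}$. There are at most $K^j\le e^{Lj}$ sets $A$ of size $j$, so $\Pp(x\notin\mathcal G)\le e^{-2L}$ if $C_1$ is large enough. Since $\E\ip x{Bx}=\ip{g(V)}U$ and $\E\ip x{Bx}^2\le C$, the Cauchy--Schwarz inequality gives $|\E\psi_U(x)-\ip{g(V)}U|\le CLe^{-L}\le CL\kappa$. \hfill$\square$

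\section{Proof of Theorem 3.2}

Put $N_0=\lceil n\kappa/q^2\rceil$. We replace $m_0$ and $m$ by $\max(m_0,N_0)$ and $\max(m,N_0)$, which only enlarges the family of masks, and we keep the original values of $\kappa,L,\Delta$. Set
\[
N=m_0+Km,\qquad\mu^2=m_0^2+Km^2,\qquad W=m_0\sqrt{nd}+m\sum_k\sqrt{nd_k}.
\]
From $K\le q\le n$, $\sum_k\sqrt{d_k}\le\sqrt{2Kd}$ and $d_k\ge q/2$ we obtain
\begin{equation}\label{sizes}
\mu^2\lesssim n^2\kappa,\qquad W\lesssim n^2\Delta,\qquad mN\lesssim\mu^2,\qquad N\sqrt{nq}\lesssim W .
\end{equation}
There are at most $n(K+1)$ items. Hence, for $N'\ge N_0$, there are at most $e^{CLN'}$ sets of at most $N'$ items. Below, ``with high probability'' means with probability at least $1-e^{-C'L}$, where $C'$ can be made as large as needed by increasing the constants.

Let $D_i^\omega$ be the projection onto the sets retained in row $i$. If $B$ is symmetric and $f(B)=0$, then $\ip{M_h(\omega)}B=\sum_{i\in I_h}\ip{x_i}{D_i^\omega BD_i^\omega x_i}$. For $\omega'\subset\omega$ we thus have $\ip{M_h(\omega)-M_h(\omega')}B=\sum_{i\in I_h}\ip{x_i}{B_ix_i}$, where
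\begin{equation}\label{incr}
\|B_i\|_\infty\le2\|B\|_\infty,\qquad\sum_i\|B_i\|_2^2\le\sum_{\text{rows of }\omega\setminus\omega'}\|B\|_2^2+\sum_{\text{cells }(i,k)\text{ of }\omega\setminus\omega'}2\|\Pi_kB\|_2^2 .
\end{equation}

\subsection{A preliminary lemma}

For symmetric $A$ put $\mathcal E(A)=\theta\|A-\varphi(A)\|_1$, so that
\begin{equation}\label{swap}
|\ip{A-\varphi(A)}{\varphi(A')}|\le\mathcal E(A)\qquad\text{for all symmetric }A'.
\end{equation}
The lemma shows that the large eigenvalues created by a mask have a small sum.

\bigskip
\noindent\textbf{Lemma 2.} \textit{With high probability, $\mathcal E(A)\le\mathcal E_0:=Cn^2(s^2+L^2\Delta)$ for all operators $A$ of the form $M_h(\omega)$, $\E M_h(\omega)$ or $\E M_h(\omega)-\E M_h(\omega')$.}

\medskip
\noindent\textit{Proof.} Let $\|A\|_{(R)}$ be the sum of the $R$ largest singular values of $A$. Then $\mathcal E(A)=\theta\max_{0\le R\le q}(\|A\|_{(R)}-\theta R)$.

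Splitting the spectrum of $g(V)$ at $\theta/n$ writes it as the sum of an operator with $\|\cdot\|_\infty\le\theta/n$ and one with $\|\cdot\|_1\le ns^2/\theta$. Since
\begin{equation}\label{mean}
\E M_h(\omega)=\sum_{i\in I_h}D_i^\omega\sigma_i\,g(V)\,\sigma_iD_i^\omega
\end{equation}
and $\nu\le n/4$, we get $\|\E M_h(\omega)\|_{(R)}\le\theta R/4+n^2s^2/\theta$. This settles the two deterministic cases.

Put $Z(\omega)=M_h(\omega)-\E M_h(\omega)$. The norm $\|Z(\omega)\|_{(R)}$ is the maximum of $\ip{Z(\omega)}U$ over symmetric $U$ of rank at most $R$ with $\|U\|_\infty\le1$. It is at most twice the maximum over a $\frac14$-net, because the difference between $U$ and its approximation is the sum of two symmetric operators of rank at most $R$ and norm at most $\frac14$. For $U$ in the net put $B=g(U)$. Then $\ip{Z(\omega)}U=\ip{Z(\omega)}B$, $\|B\|_2^2\le R$ and $\|B\|_\infty\le2$.

Let $\omega^\circ$ be the set of rows of $\omega$, and write
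\[
Z(\omega)=Z(\emptyset)+\big(Z(\omega^\circ)-Z(\emptyset)\big)+\big(Z(\omega)-Z(\omega^\circ)\big).
\]
For these three terms, $\sum_i\|B_i\|_2^2$ is at most $nR$, $4m_0R$ and $8mR$ respectively, by (\ref{incr}). Apply (\ref{hw}) with $u=CLRq$, $CL(Rq+m_0)$ and $CL(Rq+N)$. These values allow a union bound over $R$, over the net, and over $\omega^\circ$ or $\omega$. Using $q\le n$ and (\ref{sizes}), we obtain with high probability
\[
\|Z(\omega)\|_{(R)}\le C_3L\big(R\sqrt{nq}+\mu\sqrt R+N\big)\qquad\text{for all }R\text{ and }\omega,
\]
where $C_3$ does not depend on $a$. If $a\ge4C_3$, the right side is at most $\theta R/2+C_3^2L^2\mu^2/\theta+C_3LN$. Therefore $\mathcal E(M_h(\omega))\lesssim n^2s^2+L^2\mu^2+L\theta N$, and (\ref{sizes}) concludes the proof. \hfill$\square$

\subsection{Proof of the theorem}

If $B=g(\varphi(A))$, then $\|B\|_\infty\le2\theta$, and $\Pi_kB$ has rank at most $\min(p_k,q-p_k)\le2d_k/q$. Hence, whatever $A$ is,
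\begin{equation}\label{clip}
\|\Pi_kB\|_2^2\le8\theta^2d_k/q\lesssim L^2nd_k,\qquad\|B\|_2^2\lesssim L^2nd .
\end{equation}
We treat the empty mask first. By (\ref{swap}) and Lemma 2,
\begin{multline*}
F(\bx,\emptyset)-\ip{\varphi(\overline M_1)}{\varphi(\overline M_2)}\\
=\ip{M_1(\emptyset)-\overline M_1}{\varphi(M_2(\emptyset))}+\ip{\varphi(\overline M_1)}{M_2(\emptyset)-\overline M_2}+O(\mathcal E_0).
\end{multline*}
Apply (\ref{hw}) with $u=CL$ to each inner product, conditionally on the other half of the sample. By (\ref{clip}), both are $O(L^2n\sqrt d)$, hence $O(\mathcal E_0)$, with high probability.

We pass to a general mask by chaining. Give each row the weight $\sqrt d$, and each cell of the $k$-th set the weight $\sqrt{d_k}$. Fix an ordering of all items by decreasing weight, with the rows first. For $j\ge0$ let $\omega_j$ consist of the first $N_j=2^jN_0$ items of $\omega$, or of all of them if there are fewer, and let $\omega_{-1}=\emptyset$. The chain reaches $\omega$ in $O(L)$ steps. The pair $(\omega_{j-1},\omega_j)$ takes at most $e^{CLN_j}$ values, so at step $j$ we may apply (\ref{hw}) with $u=CLN_j$ simultaneously for all masks.

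Consider a step with $\omega_j\ne\omega_{j-1}$, so that $N_j\lesssim N$. Let $\beta$ be the largest weight of a new item. If $j\ge1$, all the $N_j/2$ items of $\omega_{j-1}$ have weight at least $\beta$. If $j=0$, then $N_0\beta\le m_0\sqrt d$. In both cases
\begin{equation}\label{weight}
N_j\beta\sqrt n\lesssim W .
\end{equation}
Put $m_*=N_j$ if one of the new items is a row, in which case $N_j\le8m_0$, and put $m_*=8m$ otherwise. Then $m_*\lesssim\mu\lesssim n$ and $m_*N_j\lesssim\mu^2$.

The increment $F(\bx,\omega_j)-F(\bx,\omega_{j-1})$ is the sum of
\begin{equation}\label{step}
\ip{\varphi(M_1(\omega_j))-\varphi(M_1(\omega_{j-1}))}{\varphi(M_2(\omega_j))}
\end{equation}
and $\ip{\varphi(M_1(\omega_{j-1}))}{\varphi(M_2(\omega_j))-\varphi(M_2(\omega_{j-1}))}$. The two terms are bounded in the same way, so we consider (\ref{step}). Write
\[
H=M_1(\omega_j)-M_1(\omega_{j-1}),\qquad\overline H=\E H,\qquad A=M_2(\omega_j).
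\]
By (\ref{mean}), each block of $\overline H$ is the corresponding block of $g(V)$ multiplied by an integer of absolute value at most $m_*$. Thus $\|\overline H\|_2\le m_*\gamma$. By (\ref{swap}) and Lemma 2, the quantity (\ref{step}) equals $\ip H{\varphi(A)}+O(\mathcal E_0)$, and $\ip{\overline H}{\varphi(A)}=\ip{\varphi(\overline H)}A+O(\mathcal E_0)$. Hence (\ref{step}) equals
\[
\ip{H-\overline H}{\varphi(A)}+\ip{\varphi(\overline H)}{A-\E A}+\ip{\varphi(\overline H)}{\E A}+O(\mathcal E_0).
\]
For the first term, condition on the second half of the sample and take $B=g(\varphi(A))$. By (\ref{hw}), (\ref{incr}), (\ref{clip}) and (\ref{weight}),
\[
|\ip{H-\overline H}{\varphi(A)}|\lesssim\big(LN_j\cdot N_jL^2n\beta^2\big)^{1/2}+LN_j\theta\lesssim L^2W .
\]
For the second term, (\ref{hw}) gives
\[
|\ip{\varphi(\overline H)}{A-\E A}|\lesssim\sqrt{LN_jn}\;m_*\gamma+LN_j\theta\lesssim\sqrt L\,n\mu\gamma+L^2W .
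\]
The third term is at most $m_*\gamma\cdot n\gamma\lesssim n\mu\gamma^2$ in absolute value. By (\ref{sizes}), with high probability every step of every chain is therefore bounded by
\[
Cn^2\big(s^2+L^2\Delta+\sqrt{L\kappa}\,(\gamma+\gamma^2)\big).
\]
Summing over the $O(L)$ steps proves the theorem. \hfill$\square$

\section{Proof of Theorem 4.1}

Let $\bx$ be the clean array of differences, so that $\by\sim_1\bx$ and $\sigma\by\sim_1\sigma\bx$. Denote the left side of (\ref{test}) by $\pi_R$.

\medskip
\noindent$(i)$. We have $S_R^{(3)}(\by)\le S_R^{(2)}(\bx)$ and $S_R^{(1)}(\sigma\by)\ge S_R^{(2)}(\sigma\bx)$. Hence
\[
\pi_R\ge\Pp_\sigma\big(S_R^{(2)}(\sigma\bx)\ge S_R^{(2)}(\bx)\big).
\]
The right side is an ordinary randomization $p$-value computed from the clean array, whose distribution is invariant under the group of signs. It is at most $\alpha/(q+1)$ with probability at most $\alpha/(q+1)$ (see \cite[Section 15.2]{lr}). A union bound over $R$ gives $(i)$.

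\medskip
\noindent$(ii)$. We have $S_R^{(3)}(\by)\ge S_R^{(4)}(\bx)$ and $S_R^{(1)}(\sigma\by)\le S_R(\sigma\bx)$. It is enough to find $R$ and a number $z$ such that
\begin{equation}\label{goal}
\Pp\big(S_R^{(4)}(\bx)\le z\big)\le e^{-3L},\qquad\Pp\big(S_R(\sigma\bx)>z\big)\le2e^{-3L},
\end{equation}
the second probability being over both $\bx$ and $\sigma$. Indeed, Markov's inequality then shows that $\pi_R>\alpha/(q+1)$ with probability at most $e^{-3L}(1+2(q+1)/\alpha)\le\alpha$.

Let $V\le\I$ now denote the covariance of the differences. The condition $f(V)\ge\I$ on the original covariance gives $\gamma=\|g(V)\|_2\ge\|T\|_2/\Lambda$. So $\gamma^2\ge C_4L^4\Delta$, where $C_4$ is as large as we wish. Let $\lambda_1,\lambda_2,\dots$ be the eigenvalues of $g(V)$ by decreasing absolute value. They lie in $[-1,1]$, because $V$ and $f(V)$ both lie between $0$ and $\I$. Let $s$ be as in Theorem 3.2, and put $s_0=a\sqrt{L^3\kappa}$. We have $s_0\le1$ if $c_0$ is small.

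\medskip
\noindent\emph{First case: $s>s_0$.} If $s\le1$, let $R$ be the number of $j$ with $|\lambda_j|>\theta/n$. Otherwise let $R$ be the smallest index with $\lambda_1^2+\dots+\lambda_R^2\ge1$. Put $t=(\lambda_1^2+\dots+\lambda_R^2)^{1/2}$. In both cases $s_0\le t\le\sqrt2$ and $R\theta^2/n^2\le t^2$, that is, $L\sqrt{Rq/n}\le t/a$.

The rows of $\sigma\bx$ are i.i.d. Given its sign operator $\sigma_i$, a row is Gaussian, and the off-diagonal part of its covariance is $\sigma_ig(V)\sigma_i$. This operator has the spectrum of $g(V)$ and has mean zero over $\sigma_i$. So Theorem 3.1 gives $|\E\psi_U(\sigma_ix_i)|\le CL\kappa$ for all $U\in\mathcal N_R$. By Hoeffding's inequality and a union bound over $\mathcal N_R$, with probability at least $1-e^{-3L}$,
\[
S_R(\sigma\bx)\le CL\kappa+CL\sqrt{(Rq+L)/n}\le C_5t/a .
\]
Next, choose $U\in\mathcal N_R$ within distance $\frac12$ of $t^{-1}$ times the part of $g(V)$ belonging to $\lambda_1,\dots,\lambda_R$. The difference has rank at most $2R$, so $\ip{g(V)}U\ge t-\frac12\sqrt2\,t\ge t/4$. By Theorem 3.1$(i)$, passing from $\bx$ to any $\bx'\sim_4\bx$ changes the average of $\psi_U$ by at most $CL(m_0+\sqrt Km)/n\le CL\sqrt\kappa$. By Theorem 3.1$(ii)$ and Hoeffding's inequality, with probability at least $1-e^{-3L}$,
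\[
S_R^{(4)}(\bx)\ge t/4-C_5\sqrt{L^3\kappa}\ge t/4-C_5t/a .
\]
The constant $C_5$ does not depend on $a$. Taking $a>8C_5$ gives (\ref{goal}) with $z=t/8$.

\medskip
\noindent\emph{Second case: $s\le s_0$.} We take $R=0$. If $C_4$ is large and $c_0$ is small, then $s^2\le\gamma^2/8$ and the bound of Theorem 3.2 is at most $\nu^2\gamma^2/4$.

For the array $\bx$ we have $\overline M_1=\overline M_2=\nu g(V)$ and $\|\varphi(\nu g(V))\|_2^2\ge\nu^2(\gamma^2-s^2)$. Any $\bx'\sim_4\bx$ coincides with $\bx$ outside some mask $\omega$, and then $S_0(\bx')\ge F(\bx',\omega)=F(\bx,\omega)$. So, with probability at least $1-e^{-3L}$,
\[
S_0^{(4)}(\bx)\ge\min_\omega F(\bx,\omega)\ge\tfrac58\nu^2\gamma^2 .
\]
For the array $\sigma\bx$ we apply Theorem 3.2 conditionally on $\sigma$. Each block of $\overline M_h$ is the corresponding block of $g(V)$ multiplied by a sum of $\nu$ independent random signs. With probability at least $1-e^{-3L}$ all these sums are $O(\sqrt{nL})$. Then $|\ip{\varphi(\overline M_1)}{\varphi(\overline M_2)}|\le CnL\gamma^2\le\nu^2\gamma^2/8$. Thus $S_0(\sigma\bx)\le\frac38\nu^2\gamma^2$ with probability at least $1-2e^{-3L}$. This gives (\ref{goal}) with $z=\nu^2\gamma^2/2$. \hfill$\square$

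\section{Proof of Theorem 4.2}

\subsection{A preliminary lemma}

We use Marton's sequential coupling \cite{marton}. Her bound on the mean number of changes is complemented by a tail bound, because the budgets of all the sets must be respected at once.

\bigskip
\noindent\textbf{Lemma 3.} \textit{Let $G$ be a fixed $n\times r$ matrix and $v>0$. Let $Y$ be an $n\times p$ matrix with independent $N(0,\I+vGG^*)$ columns, let $Y'$ be an $n\times p$ standard Gaussian matrix, and put $D=pv^2\|G^*G\|_2^2/4$.}

\medskip
\noindent\textit{$(i)$ There is a coupling such that $\Pp(Y\ne Y')\le\sqrt D$.}

\medskip
\noindent\textit{$(ii)$ There is a coupling for which the number $\mathcal M$ of rows where $Y$ and $Y'$ differ satisfies $\E\mathcal M\le\sqrt{nD}$ and $\Pp(\mathcal M>3\sqrt{unD}+u)\le3e^{-u}$ for all $u>0$.}

\medskip
\noindent\textit{Proof.} If $\zeta_j$ are the eigenvalues of $G^*G$, the Kullback--Leibler divergence of the law of $Y$ from that of $Y'$ is $\frac p2\sum_j(v\zeta_j-\log(1+v\zeta_j))\le D$. Pinsker's inequality gives $(i)$.

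For $(ii)$, generate the rows in order. At step $i$ use a maximal coupling between $N(0,\I)$ and the conditional law of the $i$-th row of $Y$ given its previous rows. Let $Q_i$ be the divergence of this conditional law from $N(0,\I)$, and let $Q=\sum_iQ_i$. By the chain rule, $\E Q\le D$. The conditional probability $\eta_i$ of a mismatch at step $i$ is at most $\sqrt{Q_i/2}$, so $\sum_i\eta_i\le\sqrt{nQ/2}$. This gives the bound on $\E\mathcal M$.

The conditional laws are Gaussian, with deterministic covariance and with mean linear in $Y$. So $Q$ is a nonnegative constant plus a nonnegative combination of $\chi_1^2$ variables. By convexity $\E e^{Q/(4D)}\le\E e^{\chi_1^2/4}=\sqrt2$, whence $\Pp(Q>4uD)\le\sqrt2e^{-u}$. Successive conditioning gives $\E\exp(\mathcal M-2\sum_i\eta_i)\le1$, whence
\begin{equation}\label{count}
\Pp\Big(\mathcal M>2\sum_i\eta_i+u\Big)\le e^{-u}.
\end{equation}
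Together these inequalities give the tail bound. \hfill$\square$

\subsection{Proof of the theorem}

Say that a number $\delta^2$ is \emph{hidden} if there is a random triple $(V,\bx,\bx')$ with three properties. Given $V$, the array $\bx$ is a sample of size $n$ from $N(0,V)$. The array $\bx'$ is a sample from $N(0,\I)$. With probability at least $9/10$, $N(0,V)$ satisfies $\mathscr H_1(\delta)$ and $\bx'\sim_1\bx$.

If $\delta^2$ is hidden, let the adversary present $\bx'$ when $\bx'\sim_1\bx$, and $\bx$ otherwise. With probability at least $9/10-\alpha$, the law $N(0,V)$ satisfies $\mathscr H_1(\delta)$ and the test accepts. So the conclusion of the theorem holds for some value of $V$. Any number smaller than a hidden number is hidden. It is therefore enough to hide each of the five terms of (\ref{rate}), multiplied by $c/\log(eK)$.

For the first three terms we use the following random covariance. Partition $\{1,\dots,K\}$ into $I$ and $J$, and put $r=\sum_{k\in I}p_k$. Let $\Theta$ be an $r\times(q-r)$ matrix with independent centred Gaussian entries, of variance $v_k$ in the columns belonging to the set $k\in J$. Let $V$ be the covariance, given $\Theta$, of the vector with components $X_I$ and $X_J=\Theta^*X_I+\xi$, where $X_I$ and $\xi$ are independent and standard Gaussian. Then $f(V)\ge\I$. If $\|\Theta\|_\infty\le1$, then $V\le4\I$, $f(V)\le2\I$ and $\|T\|_2^2\ge\|\Theta\|_2^2$. Suppose that
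\begin{equation}\label{small}
r\max_{k\in J}v_k+\sum_{k\in J}p_kv_k\le c .
\end{equation}
By Chevet's inequality \cite[Section 8.7]{hdp}, $\E\|\Theta\|_\infty\lesssim\sqrt c$, so $\|\Theta\|_\infty\le1$ with probability at least $0.99$. A nonnegative combination $Q$ of independent $\chi_1^2$ variables with $\E Q=1$ satisfies $\E e^{-tQ}\le(1+2t)^{-1/2}$ for $t>0$, and hence $\Pp(Q\le\eta)\le\sqrt{e\eta}$. Applying this to $\|\Theta\|_2^2$, we see that with probability at least $0.98$ the law $N(0,V)$ satisfies $\mathscr H_1(\delta)$ with
\begin{equation}\label{sep}
\delta^2=c\,r\sum_{k\in J}p_kv_k .
\end{equation}
Let $G$ be the $n\times r$ matrix of the observations of $X_I$. Given $G$ alone, the other columns of $\bx$ are independent, and those of the set $k$ have law $N(0,\I+v_kGG^*)$. Also $\E\|G^*G\|_2^2=nr(n+r+1)\le3n^2r$, so $\|G^*G\|_2^2\le300n^2r$ with probability at least $0.99$. We construct $\bx'$ by keeping $G$ and applying Lemma 3 to the other columns. The array $\bx'$ is then a sample from $N(0,\I)$. Below, $c_1$ is a sufficiently small absolute constant.

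\medskip
\noindent\emph{The terms $\sqrt d/n$ and $\varepsilon_0\sqrt{d/n}$.} For a uniformly random partition the mean of $r(q-r)$ is $d/2$. Choose a partition with $d'=r(q-r)\ge d/2$, take all $v_k$ equal to $v$, and apply Lemma 3 to all the columns of $J$ together. Here $D\le75v^2n^2d'$.

If $v=c_1/(n\sqrt{d'})$, part $(i)$ gives $\bx'=\bx$ with conditional probability at least $0.99$. If $v=c_1\varepsilon_0/\sqrt{nd'}$, part $(ii)$ gives $\E\mathcal M\le9c_1m_0$, so $\mathcal M\le m_0$ with conditional probability at least $0.99$. In both cases (\ref{small}) holds, because $d'\ge q/2$ and $n\ge q$. By (\ref{sep}), constant multiples of both terms are hidden.

\medskip
Now put $u=\log(300K)$. If $m<2u$, then both $\varepsilon\sum_k\sqrt{d_k/n}$ and $K\varepsilon^2$ are $O(u\sqrt d/n)$, because $K\le n$ and $u\lesssim K\lesssim\sqrt d$. These two terms are then covered by the previous step. In treating them we may thus suppose that $m\ge2u$.

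\medskip
\noindent\emph{The term $\varepsilon\sum_k\sqrt{d_k/n}$.} Take a uniformly random partition. Conditionally on $k\in J$, the variable $r$ lies in $[0,q-p_k]$ and has mean $(q-p_k)/2$, so $\E\sqrt r\ge\frac12\sqrt{q-p_k}$. Hence some partition satisfies
\[
\sum_{k\in J}\sqrt{rp_k}\ge\frac14\sum_{k=1}^K\sqrt{d_k}.
\]
Take $v_k=c_1\varepsilon/\sqrt{unrp_k}$. The left side of (\ref{small}) is at most $c_1\varepsilon(1+\sqrt K)\le2c_1$. Apply Lemma 3$(ii)$ independently to each set $k\in J$. For each of them $D\le75c_1^2\varepsilon^2n/u$, so that $3\sqrt{unD}+u\le m$. With conditional probability at least $1-3Ke^{-u}=0.99$, at most $m$ cells are changed in every set. By (\ref{sep}), the number $cu^{-1/2}\varepsilon\sum_k\sqrt{d_k/n}$ is hidden.

\medskip
\noindent\emph{The terms $\varepsilon_0^2$ and $K\varepsilon^2$.} By Pinsker's inequality, a standard Gaussian pair with correlation $\rho\in[0,\frac12]$ can be coupled with an independent standard pair so that the two differ with probability at most $\rho$. First let $V$ equal $\I$, except for a correlation $\rho=c_1\varepsilon_0$ between the first coordinates of $X_1$ and $X_2$. Coupling the rows independently changes at most $c_1m_0$ rows on average. By Markov's inequality, $\|T\|_2^2=2c_1^2\varepsilon_0^2$ is hidden.

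Next put a correlation $\rho=c_1\varepsilon$ between the first coordinates of $X_{2j-1}$ and $X_{2j}$ for every $j\le K/2$, and couple all rows and all pairs independently. By (\ref{count}), with probability at least $1-Ke^{-u}$ each pair is changed in at most $2c_1m+u\le m$ rows. So $\|T\|_2^2=2\lfloor K/2\rfloor c_1^2\varepsilon^2$ is hidden, which completes the proof. \hfill$\square$

\end{document}
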